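# Exact Identification of Abnormal Sources with Unknown Shape and Rough Hidden Variables in Semilinear Parabolic Distributed Parameter Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finitely many sensors cannot determine an arbitrary spatio-temporal (S-T) source in a distributed parameter system (DPS), so observers usually fix a spatial basis for it in advance. This paper gives conditions under which no basis is needed. A known semilinear parabolic plant starts at an equilibrium and is driven by a source $f(z,t)=\beta(z,\theta(t))$ that starts from zero. The shape map $\beta$ and the $k$ hidden variables $\theta$ are both unknown, so the source may move, deform, and have infinite rank. The path $\theta$ is assumed to be rough, as a Brownian path is. We consider analytic sources (analytic in $\theta$, with exponentially decaying modal coefficients) that satisfy a rank condition at interior point sensors. If the linearized system has no invariant zero, an arbitrarily short record determines $f$ among all such sources with at most $k$ hidden variables. When the linearized plant has simple spectrum, as in one space dimension, almost every placement of $k+1$ sensors suffices on short records, and no placement of $k$ sensors does. Merely smooth sources are identified from an infinite record, under stability, observability, embedding, curvature, and excitation conditions.

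## I. Introduction

Abnormal events in thermal and transport-reaction processes can be modeled by an unknown S-T source $f(z,t)$ in a parabolic equation. In practice the process is seen through a few point sensors. These cannot determine an arbitrary source. For a linear plant with generator $A$, adding $(\partial_t-A)w$ to $f$ leaves the output unchanged whenever $w$ satisfies the boundary condition and vanishes initially and at the sensors. The basic questions are therefore which sources can be identified, and with how many sensors.

Feng and Li [1] expand the source in the dominant eigenfunctions of a linear plant and estimate the coefficients with an adaptive observer. Their error is ultimately bounded, but it cannot fall below the truncation error of the chosen basis, which they call the ideal RMSE. They leave sensor placement and nonlinear plants for future work.

The closest exact uniqueness results concern linear plants and are of two kinds.

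- **The time dependence is restricted.** Two boundary flux sensors on a disc determine a separable source with piecewise constant amplitude [2]. They also determine a measure-valued profile when the amplitude is known and eventually constant [3]. Other sources that are piecewise constant in time are treated in [4], [5].
- **Part of a moving source is known.** The orbit is recovered for a known profile in [6], and the profile is recovered for a known orbit in [7].

In this paper the source is governed by finitely many fluctuating variables, such as an unmeasured load or the position and strength of a hot spot:
$$f(z,t)=\beta(z,\theta(t)),\qquad \theta(t)\in\mathbb R^k .$$
Neither $\beta$, $\theta$, nor $k$ is known. Finite expansions in an unknown basis are the special case in which $\beta$ is linear in $\theta$. The plant is semilinear, in any space dimension. It starts at an equilibrium, the source starts from zero, and the hidden path is rough. The results are as follows.

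- **Exact identification (Theorem 1).** Consider analytic sources that satisfy a rank condition at the sensors. If the linearized system has no invariant zero, the true source is the only one with at most $k$ hidden variables that explains the output. The record may be arbitrarily short and the plant may be unstable.
- **Number and placement of sensors (Theorem 2).** Suppose that the linearized plant has simple spectrum. For every analytic shape map with independent first derivatives at the origin, almost every placement of $k+1$ sensors meets these conditions on short records. With $k$ sensors, uniqueness fails on short records.
- **Smooth shapes (Theorem 3).** Analyticity can be dropped for a stable, observable plant with an infinite, sufficiently exciting record, provided the sensors see the family of shapes as a curved embedded manifold.

To our knowledge, these are the first results in which finitely many point sensors determine both an unknown shape map and its unknown driver, even for the linear heat equation. They use interior sensors and smooth profiles, so they do not contain the results of [2]–[5].

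Several ideas come from earlier work. Absence of common zeros is the classical condition in blind channel identification [8]. Invariant zeros govern unknown-input observers [9], and generic finite-dimensional systems with more outputs than inputs have none [10]. Our roughness condition and its iterated use adapt the arguments of Hairer and Pillai [11] and Friz and Shekhar [12]. Rough drivers have been recovered for known dynamics [13], and coefficients have been identified from known rough inputs [14]. Lemma 3 uses the Phragmén–Lindelöf principle as in Keldysh's completeness theorem [15]. Lemma 4 is a dimension count in the spirit of [16]. The last step of Theorem 3 uses first-order linearization, as in [17].

Section II states the problem and Section III introduces the inverse S-T model. Section IV contains the theorems and proofs. Section V treats a heat transfer rod, and Section VI concludes.

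## II. Preliminaries and Problem Statement

### A. System description

Let $\Omega\subset\mathbb R^d$ be a smooth, bounded, connected domain. Consider
$$
\begin{aligned}
\partial_t x&=\mathcal N(x)+f(z,t),\qquad \mathcal N(x)=\mathcal Ax+F(z,x),\\
y(t)&=Cx(\cdot,t)=\big(x(z_1,t),\dots,x(z_p,t)\big)^T,\\
x(\cdot,0)&=x_* .
\end{aligned}\tag{1}
$$
Here $\mathcal A=\rho^{-1}\nabla\cdot(Q\nabla)$, where $\rho>0$ and the symmetric positive definite matrix $Q$ are smooth on $\bar\Omega$. The boundary condition is homogeneous Dirichlet, or homogeneous conormal Robin with a smooth real coefficient. The reaction term $F\in C^\infty(\bar\Omega\times\mathbb R)$ includes any constant manipulated input. The state $x_*$ is a smooth equilibrium, so $\mathcal N(x_*)=0$. The sensors $z_j$ are distinct points of $\Omega$.

All these data are known. A solution means a mild solution that is bounded on compact time intervals. The linear plants of [1] take the form (1) after their known nominal response is subtracted.

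The linearized operator $A=\mathcal A+F_x(\cdot,x_*)$ is self-adjoint in $L^2(\rho\,dz)$. Denote its eigenvalues by $\lambda_n\to-\infty$, its orthonormal eigenfunctions by $\phi_n$, and its resolvent by $R(s)=(s-A)^{-1}$. The eigenvalue counting function grows at most polynomially, and each norm $\|\phi_n\|_{C^j}$ is polynomially bounded in $|\lambda_n|$.

A real or complex function $b$ is an **analytic profile**, written $b\in\mathcal P$, if
$$|\langle b,\phi_n\rangle|\le Ke^{-r\sqrt{|\lambda_n|}}\quad\text{for some }K,r>0\text{ and all }n.$$
Examples are finite modal expansions of any order and the heat kernels $e^{\tau A}\delta_z$ with $\tau>0$. For $b\in\mathcal P$, the function
$$W_b(t)=\sum_n\langle b,\phi_n\rangle\cosh\big(t\sqrt{\lambda_n}\big)\,\phi_n$$
is holomorphic in the strip $|\operatorname{Im}t|<r$ with values in $C(\bar\Omega)$. It is even and grows at most exponentially on $\mathbb R$. For large real $\sigma$,
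$$W_b^{(2n)}(0)=A^nb,\qquad \int_0^\infty e^{-\sigma t}W_b(t)\,dt=\sigma R(\sigma^2)b.\tag{2}$$

### B. Problem statement

A **source with $k$ hidden variables** is a function
$$f(z,t)=\beta(z,\theta(t)),\qquad \theta(0)=0,\qquad \beta(\cdot,0)=0.\tag{3}$$
Here $\Theta\subset\mathbb R^k$ is open and connected, $\beta\in C^\infty(\bar\Omega\times\Theta)$, and $\theta$ is a continuous path in $\Theta$. We write $\beta(\eta)=\beta(\cdot,\eta)$ and set
$$\gamma(\eta)=C\beta(\eta),\qquad B=\big(\partial_{\eta_1}\beta(0),\dots,\partial_{\eta_k}\beta(0)\big).$$

- The source is **regular** on a time interval if $D\gamma(\theta(t))$ has rank $k$ there. This is the nonlinear counterpart of the column rank condition in [1, Assumption 4].
- The source is **analytic** if $\beta(z,\cdot)$ is real analytic for every $z$, and $\partial_\eta^\alpha\beta(0)\in\mathcal P$ for every multi-index $\alpha$.

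Let $\mathcal S_k(T)$ be the set of regular analytic sources on $[0,T]$ that have at most $k$ hidden variables and for which (1) has a solution on $[0,T]$. The true source always has $k\ge1$. The problem is:

> Recover $f$ from $y$ without knowing $\beta$, $\theta$, or $k$, and find how many sensors this requires.

## III. Inverse S-T Model Design for Sources of Unknown Shape

The inverse model is a copy of the plant, driven by a source whose shape and hidden variables are both free:
$$\partial_t\hat x=\mathcal N(\hat x)+\hat f,\quad \hat x(\cdot,0)=x_*,\quad \hat y=C\hat x,\quad \hat f(z,t)=\hat\beta(z,\hat\theta(t)).\tag{4}$$
Hats denote the quantities attached to $\hat f$, which has the form (3).

With exact data, choose a regular analytic source that gives $\hat y=y$ and has **the fewest hidden variables**. With noisy data $y^\varepsilon$ and a compact prior set $\mathcal K$, choose
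$$\hat f^\varepsilon\in\arg\min_{\hat f\in\mathcal K}\|\hat y-y^\varepsilon\|_{L^2(0,T)}.\tag{5}$$

Suppose that $\hat y=y$. The state error $w=\hat x-x$ satisfies
$$\partial_tw=\mathcal N(x+w)-\mathcal N(x)+\hat f-f,\qquad w(\cdot,0)=0,\qquad Cw=0.\tag{6}$$
At the sensors the reaction terms cancel, and (6) becomes
$$\hat\gamma(\hat\theta(t))=\gamma(\theta(t))+a(t),\qquad a(t)=-CAw(\cdot,t).\tag{7}$$
By Lemma 5 in the Appendix, every spatial derivative of $x$ and $\hat x$ at a sensor is $C^1$ in time. In particular, $a\in C^1$ and $a(0)=0$.

**Remark 1.** Equation (7) links a rough path to a differentiable one. This difference in regularity lets us differentiate identities with respect to the hidden variables, although only one trajectory is observed.

## IV. Theoretical Analysis

**Assumption 1 (roughness).** The path $\theta$ is locally Hölder continuous with some positive exponent. For a dense set of times $t$, every $\xi\in\mathbb R^k\setminus\{0\}$ satisfies
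$$\limsup_{h\downarrow0}\frac{|\xi\cdot\Delta_h\theta|}{h+|\Delta_h\theta|^2}=\infty,\qquad \Delta_h\theta=\theta(t+h)-\theta(t).$$

**Assumption 2 (no invariant zero).** If $s\in\mathbb C$, $\xi\in\mathbb C^k$, and $v\in\mathcal P$ satisfy $(s-A)v=B\xi$ and $Cv=0$, then $v=0$.

**Remark 2.** Brownian motion satisfies Assumption 1 almost surely. Indeed, at each rational $t$, Blumenthal's zero-one law shows that $\Delta_h\theta/\sqrt h$ enters every rational ball for arbitrarily small $h$. The assumption is preserved by adding a Lipschitz drift and by smooth changes of coordinates. Both assumptions concern only the true source, and Assumption 2 involves $\beta$ only through the span of $B$.

**Lemma 1.** Let Assumption 1 hold. Let $\zeta$ be a finite-dimensional $C^1$ path, and let $G(\eta,\zeta)$ be smooth. If $G(\theta(t),\zeta(t))=0$ on a nondegenerate interval, then on that interval, for every $\alpha$,
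$$\partial_\eta^\alpha G(\theta(t),\zeta(t))=0,\qquad D_\zeta\partial_\eta^\alpha G(\theta(t),\zeta(t))\,\dot\zeta(t)=0.$$

**Proof.** Taylor's formula gives
$$0=D_\eta G(\theta(t),\zeta(t))\,\Delta_h\theta+O(h+|\Delta_h\theta|^2).$$
Hence $D_\eta G$ vanishes at a dense set of times, and at all times by continuity. Iteration proves the first identity.

It follows that $G(\theta(t+h),\zeta(t))=O(|\Delta_h\theta|^n)$ for every $n$. By Hölder continuity, this is $o(h)$. Therefore
$$0=G(\theta(t+h),\zeta(t+h))=h\,D_\zeta G(\theta(t),\zeta(t))\,\dot\zeta(t)+o(h).$$
This proves the second identity for $\alpha=0$. The general case follows by applying it to $\partial_\eta^\alpha G$. ∎

**Lemma 2.** Let $f$ and $\hat f$ be regular sources with $k$ and $\hat k\le k$ hidden variables and the same output. Let Assumption 1 hold. Then $\hat k=k$, and at every time $t$:

1. $\operatorname{range}D\hat\gamma(\hat\theta(t))=\operatorname{range}D\gamma(\theta(t))$;
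2. the function $\eta\mapsto\operatorname{dist}(\dot a(t),\operatorname{range}D\gamma(\eta))$ vanishes to infinite order at $\eta=\theta(t)$.

**Proof.** If $\hat k=p$, then $k=p$ and the claims are immediate. Otherwise, $\hat\gamma$ maps a neighborhood of $\hat\theta(t)$ onto a submanifold $\{\Psi=0\}$, where $\Psi$ is a smooth submersion into $\mathbb R^{p-\hat k}$. By (7), $\Psi(\gamma(\theta)+a)=0$ at all times near $t$.

Put $M(\eta)=D\Psi(\gamma(\eta)+a(t))$. By Lemma 1, both $M(\eta)D\gamma(\eta)$ and $M(\eta)\dot a(t)$ vanish to infinite order at $\theta(t)$. In particular,
$$\operatorname{range}D\gamma(\theta(t))\subset\ker M(\theta(t))=\operatorname{range}D\hat\gamma(\hat\theta(t)).$$
This gives $\hat k=k$ and the first claim.

Let $\nu(\eta)$ be the component of $\dot a(t)$ orthogonal to $\operatorname{range}D\gamma(\eta)$. Then $M(\eta)\nu(\eta)$ also vanishes to infinite order. Near $\theta(t)$, the map $M(\eta)$ is uniformly injective on this orthogonal complement. The second claim follows. ∎

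**Lemma 3.** Let Assumption 2 hold, and let the columns of $B$ lie in $\mathcal P$. Suppose that $k$ of the sensors, denoted by $C_1$, satisfy $C_1B=I$. Put $A_0=A-BC_1A$. If $b\in\mathcal P$ and $CA_0^nb=0$ for all $n\ge0$, then $b=0$.

**Proof.** Put $\xi_i=C_1AA_0^ib$. By induction,
$$A^nb=A_0^nb+\sum_{i<n}A^{n-1-i}B\xi_i .$$
Applying $C$ gives an identity of formal series:
$$\sum_{n\ge0}\frac{CA^nb}{s^{n+1}}=\Big(\sum_{n\ge0}\frac{CA^nB}{s^{n+1}}\Big)\Big(\sum_{i\ge0}\frac{\xi_i}{s^{i+1}}\Big).\tag{8}$$

These series may diverge. We first transfer (8) to the meromorphic functions $H(s)=CR(s)B$ and $h(s)=CR(s)b$. Functions holomorphic in a strip about $\mathbb R$ form a commutative ring under convolution along the segment $[0,t]$. The map
$$U\mapsto\sum_jU^{(j)}(0)\,\sigma^{-j-1}$$
is an injective homomorphism from this ring into formal series. By (2) and (8), every minor of order $k+1$ of the matrix $[CW_B,\ CW_b]$, computed with convolution as the product, therefore vanishes. Taking Laplace transforms shows that all minors of order $k+1$ of $[H,\ h]$ vanish identically.

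On every sector $|\arg s|\le\pi-\epsilon$, dominated convergence gives
$$sC_1R(s)B\to I,\qquad sC_1R(s)b\to C_1b=0\qquad(s\to\infty).$$
Thus $q(s)=(C_1R(s)B)^{-1}C_1R(s)b$ is meromorphic, satisfies $h=Hq$, and tends to zero on these sectors.

Put $v(s)=R(s)(b-Bq(s))$. This function is meromorphic, its Laurent coefficients lie in $\mathcal P$, and
$$(s-A)v(s)+Bq(s)=b,\qquad Cv(s)=0.$$
Suppose that the pair $(v,q)$ has a pole at $s_0$. Its leading coefficient $(v_0,q_0)\ne0$ satisfies $(s_0-A)v_0+Bq_0=0$ and $Cv_0=0$. Assumption 2 gives $v_0=0$, and then $q_0=0$, a contradiction. Hence $v$ and $q$ are entire.

Each entry of $H$ and $h$ has the form $\sum_n c_n/(s-\lambda_n)$ with $\sum_n|c_n|<\infty$. Such a function has finite order. To see this, multiply it by the canonical product with zeros $\lambda_n$, and estimate on circles whose distance from the spectrum is at least a fixed negative power of their radius. Meromorphic functions of finite order form a field, so $q$ has finite order.

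Choose $\epsilon$ so small that $\pi/(2\epsilon)$ exceeds this order. The Phragmén–Lindelöf principle then bounds $q$ in the remaining sector about the negative axis. By Liouville's theorem, $q=0$. Thus $R(s)b=v(s)$ is entire. All spectral projections of $b$ vanish, so $b=0$. ∎

**Lemma 4.** Let $X$ be a second countable real or complex analytic manifold of dimension $n$. Let $u_\chi\in\mathcal P\setminus\{0\}$ for $\chi\in X$, with $u_\chi(z)$ analytic in $\chi$ for every $z$. Then, for almost every successive choice of $z_1,\dots,z_j$, the set
$$\{\chi\in X:\ u_\chi(z_1)=\dots=u_\chi(z_j)=0\}$$
lies in a countable union of analytic submanifolds of dimension at most $n-j$. It is empty if $j>n$.

**Proof.** We first show that a nonzero $u\in\mathcal P$ has a zero set of measure zero. Suppose that $u$ vanishes on a set $E$ of positive measure. Then all derivatives of $u$ vanish at almost every $z\in E$. At such a point, (2) gives $W_u(t)(z)\equiv0$, and hence $(R(s)u)(z)\equiv0$. Taking residues shows that every spectral projection of $u$ vanishes almost everywhere on $E$. Each projection therefore vanishes to infinite order at some interior point. By strong unique continuation [18], an eigenfunction cannot do so. Thus $u=0$.

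Now argue by induction on $j$. Choose one point $\chi$ on each of the countably many connected submanifolds obtained so far. Choose $z_{j+1}$ outside the zero sets of the corresponding profiles. Then $\chi\mapsto u_\chi(z_{j+1})$ is not identically zero on any of these submanifolds. At each of its zeros, some derivative in local coordinates, possibly of order zero, vanishes and has nonzero gradient. Its zero set therefore lies in countably many analytic submanifolds of one lower dimension. ∎

**Theorem 1 (exact identification).** Let $T>0$. Let $f\in\mathcal S_k(T)$ have $k$ hidden variables and satisfy Assumptions 1 and 2. If $\hat f\in\mathcal S_k(T)$ gives the same output on $[0,T]$, then $\hat f$ has $k$ hidden variables and
$$\hat f=f\quad\text{on }\bar\Omega\times[0,T].$$
Thus the inverse S-T model with exact data returns the true source.

**Proof.**

*Step 1: Common coordinates.* By Lemma 2, $\hat k=k$, and $D\gamma(0)$ and $D\hat\gamma(0)$ have the same range. Choose $k$ sensors $C_1$ whose readings are linear coordinates on this range. Use $C_1\beta$ and $C_1\hat\beta$ as new analytic coordinates for the two sets of hidden variables. On a ball $U$ about $0$ we then have
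$$C_1\beta(\eta)=C_1\hat\beta(\eta)=\eta .$$
This change preserves all hypotheses and gives $C_1B=I$. On some interval $[0,t_1)$, both hidden paths stay in $U$, and (7) gives
$$\hat\theta=\theta-C_1Aw.\tag{9}$$
Put $\delta=\hat\beta-\beta$. Steps 2 and 3 show that $\delta=0$ on $U$.

*Step 2: A hierarchy of identities.* By (6) and (9), the pair $(x,w)$ follows the vector field
$$
\begin{aligned}
X^v(\eta,v,w)&=\mathcal N(v)+\beta(\eta),\\
X^w(\eta,v,w)&=\mathcal N(v+w)-\mathcal N(v)+\hat\beta(\eta-C_1Aw)-\beta(\eta),
\end{aligned}
$$
evaluated at $\eta=\theta(t)$ and $v=x$.

Call $G(\eta,v,w)$ *local* if it is a smooth function of $\eta$ and of finitely many spatial derivatives of $v$ and $w$ at the sensors, defined wherever $\eta$ and $\eta-C_1Aw$ lie in $U$. If $G$ is local, then so is
$$LG=D_vG[X^v]+D_wG[X^w].$$
Suppose that $G$ vanishes along $(\theta,x,w)$ on $[0,t_1)$. Apply Lemma 1, taking for $\zeta$ the relevant spatial derivatives, which are $C^1$ by Lemma 5. Then $LG$ and every $\partial_\eta^\alpha G$ also vanish along the trajectory.

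Start from $G_0=Cw$ and set $G_n=L^nG_0$. At $t=0$ the trajectory is at $P_*=(0,x_*,0)$, so
$$\partial_\eta^\alpha G_n(P_*)=0\quad\text{for all }n\text{ and }\alpha.\tag{10}$$

Both $X^v$ and $X^w$ vanish at $P_*$. Moreover, $D_wX^v=0$ and
$$D_wX^w(P_*)=\hat A_0:=A-\hat BC_1A .$$
The product rule gives $D_wG_{n+1}(P_*)[b]=D_wG_n(P_*)[\hat A_0b]$. Consequently,
$$D_wG_n(P_*)[b]=C\hat A_0^nb.\tag{11}$$

*Step 3: The shapes agree near the origin.* Suppose that some derivative of $\delta$ at $0$ is nonzero, and let $m$ be the least order of such a derivative. Since $\delta(0)=0$, we have $m\ge1$.

Put $g_n(\eta,v)=G_n(\eta,v,0)$. Since $X^w(\eta,v,0)=\delta(\eta)$, we have $g_0=0$ and
$$g_{n+1}(\eta,v)=D_vg_n(\eta,v)\big[\mathcal N(v)+\beta(\eta)\big]+D_wG_n(\eta,v,0)[\delta(\eta)].\tag{12}$$
By induction, all $\eta$-derivatives of $g_n$ of order less than $m$ vanish at $\eta=0$, for every $v$. The same is then true of $D_vg_n$.

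At $v=x_*$ we have $\mathcal N(x_*)+\beta(\eta)=O(|\eta|)$. The first term on the right of (12) is therefore $O(|\eta|^{m+1})$. Differentiating (12) $m$ times and using (10) and (11) gives
$$C\hat A_0^n\,\partial^\alpha\delta(0)=0\qquad(n\ge0,\ |\alpha|=m).\tag{13}$$

We claim that (13) also holds with $A_0$ in place of $\hat A_0$. If $m\ge2$, then $\hat B=B$ and there is nothing to prove. If $m=1$, then (13) places the columns of $\hat B-B$ in the $\hat A_0$-invariant space
$$\mathcal V=\{b\in\mathcal P:\ C\hat A_0^nb=0\ \text{for all }n\ge0\}.$$
Hence $A_0=\hat A_0+(\hat B-B)C_1A$ also leaves $\mathcal V$ invariant. Since $C$ vanishes on $\mathcal V$, the claim follows.

Lemma 3 now gives $\partial^\alpha\delta(0)=0$ for $|\alpha|=m$, a contradiction. All derivatives of $\delta$ thus vanish at $0$. By analyticity, $\delta=0$ on $U$.

*Step 4: Continuation to $[0,T]$.* Call a time $t$ *matched* if there is a local diffeomorphism $\psi$ with $\psi(\theta(t))=\hat\theta(t)$ and $\hat\beta\circ\psi=\beta$ near $\theta(t)$. At a matched time the two sources agree. Time $0$ is matched. Let $\tau$ be the supremum of those $t\le T$ for which every time in $[0,t]$ is matched.

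By continuity, $\hat f=f$ on $[0,\tau]$, and hence $w=0$ there. By Lemma 2, we can choose common coordinates as in Step 1, on a ball $U$ centered at $\theta(\tau)=\hat\theta(\tau)$. In these coordinates every matching map $\psi$ is the identity. There are matched times in every neighborhood of $\tau$, so $\hat\beta-\beta$ vanishes on an open subset of $U$. By analyticity, it vanishes on $U$.

Suppose that $\tau<T$. For $t\ge\tau$ close to $\tau$, put $e=\hat\theta-\theta=-C_1Aw$. Equation (6) reads
$$\partial_tw=\mathcal Aw+Vw+\beta(\theta+e)-\beta(\theta),\qquad V=\int_0^1F_x(z,x+rw)\,dr .$$
Every spatial $C^j$ norm of $\beta(\theta+e)-\beta(\theta)$ is $O(|e|)$. By Lemma 5, the derivatives of $w(\cdot,t)$ of order at most four at the sensors are $O(\sup_{[\tau,t]}|e|)$. Since $\dot e=-C_1A\,\partial_tw$, we obtain
$$|\dot e(t)|\le K\sup_{[\tau,t]}|e|,\qquad e(\tau)=0.$$
Gronwall's inequality gives $e=0$. All times in a right neighborhood of $\tau$, including $\tau$, are then matched, a contradiction. Hence $\tau=T$. ∎

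**Theorem 2 (number and placement of sensors).**

(a) Suppose that the eigenvalues of $A$ have multiplicity at most $\mu$. Let $B$ consist of any $k$ linearly independent analytic profiles. If $p\ge k+\mu$, then for almost every $(z_1,\dots,z_p)\in\Omega^p$, the matrix $CB$ has rank $k$ and Assumption 2 holds.

(b) Let $p\le k$, with any placement. Let $f$ be a source of the form (3) that does not vanish identically on any initial interval. Then, for every sufficiently small $T>0$, some $\hat f\in\mathcal S_k(T)$ with $\hat f\ne f$ gives the same output on $[0,T]$. If $F$ is affine in $x$, this holds for every $T$.

**Proof.** (a) Apply Lemma 4 to the following families, using affine charts on the projective spaces.

- The profiles $B\xi$, with $[\xi]\in\mathbb P^{k-1}(\mathbb C)$. This family has dimension $k-1$.
- The profiles $R(s)B\xi$, with $s$ outside the spectrum and $[\xi]\in\mathbb P^{k-1}(\mathbb C)$. This family has dimension $k$.
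- For each $n$, the nonzero $v\in\mathcal P$ with $(\lambda_n-A)v\in\operatorname{span}B$, up to scalars. This family has dimension at most $k+\mu-1$.

There are countably many families, each of complex dimension less than $p$. For almost every successive choice of sensors, no member vanishes at all the sensors. This is the required conclusion. The exceptional placements form a countable union of projections of compact sets. They are thus measurable, and have measure zero by Fubini's theorem.

(b) The vectors $C\phi_n$ span $\mathbb R^p$ even after finitely many are removed. Otherwise a nonzero combination of the Dirac masses $\delta_{z_j}$ would be a smooth function. Hence there are two disjoint sets of $p$ eigenfunctions, each forming a row $E$ with $CE$ invertible.

Take either set, and let $P$ be the orthogonal projection onto its span. Put $\Phi(u)=\mathcal N(x_*+u)-Au$, which involves no derivatives of $u$. By the contraction principle in the supremum norm, the problem
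$$\partial_tu=Au+(I-P)\Phi(u+E\zeta),\qquad \zeta=(CE)^{-1}(y-Cx_*-Cu),\qquad u(\cdot,0)=0$$
has a solution for a short time. If $F$ is affine, then $\Phi=0$ and there is no time restriction. By Lemma 5, $\zeta\in C^1$. Since $f(\cdot,0)=0$, we have $\zeta(0)=\dot\zeta(0)=0$.

The state $\hat x=x_*+u+E\zeta$ has output $y$ and solves (4) with
$$\hat f=E\dot\zeta-AE\zeta-P\Phi(u+E\zeta).$$
This source has the form $E\hat\theta(t)$, with $\hat\theta$ continuous and $\hat\theta(0)=0$. It therefore belongs to $\mathcal S_p(T)\subset\mathcal S_k(T)$. The two choices of $E$ give sources with values in orthogonal subspaces, so they cannot both equal $f$. ∎

**Corollary 1.** Suppose that $A$ has simple eigenvalues, as it does when $d=1$. Let $f$ be an analytic source with $k$ hidden variables that satisfies Assumption 1, with the columns of $B$ linearly independent. For almost every placement of $k+1$ sensors:

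1. $f$ is regular on some initial interval;
2. whenever $f\in\mathcal S_k(T)$, it is the only member of $\mathcal S_k(T)$ with its output.

Suppose in addition that $\Theta=\mathbb R^k$, that $\theta$ is a standard Brownian motion, and that the columns of $D\beta(\eta)$ are linearly independent analytic profiles for every $\eta$. Then, for almost every placement, $f$ is almost surely regular at all times.

**Proof.** The first part follows from Theorems 1 and 2(a).

For the second, apply Lemma 4 to $D\beta(\eta)\xi$ on $\mathbb R^k\times\mathbb P^{k-1}(\mathbb R)$, which has dimension $2k-1$. The set on which $D\gamma$ loses rank then lies in the projection of countably many manifolds of dimension at most $k-2$. It is empty for $k=1$, countable for $k=2$, and of $\sigma$-finite $(k-2)$-dimensional Hausdorff measure for $k\ge3$. Such sets have zero capacity [19, Ch. 8], so Brownian motion almost surely avoids them at positive times [20, Ch. 8]. Fubini's theorem finishes the proof. ∎

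**Corollary 2.** Under the hypotheses of Theorem 1, let $\mathcal K\subset\mathcal S_k(T)$ be compact in $C(\bar\Omega\times[0,T])$, contain $f$, and produce uniformly bounded states. If $\|y^\varepsilon-y\|_{L^2}\le\varepsilon$, then the estimates (5) converge uniformly to $f$ as $\varepsilon\to0$.

**Proof.** By Gronwall's inequality, the output depends continuously on the source in $\mathcal K$. A minimizer therefore exists, and its output is within $2\varepsilon$ of $y$. Every limit point has output $y$, and so equals $f$ by Theorem 1. ∎

**Remark 3.** Neither assumption can be omitted from Theorem 1. Let $F$ be affine.

*Roughness.* Take $f=tb$, where $B=b\in\mathcal P$ satisfies $Cb\ne0$ and Assumption 2. Choose a real $v\in\mathcal P\setminus\{0\}$ with $Cv=0$. For small $\epsilon\ne0$, the source $tb+\epsilon(2tv-t^2Av)$ lies in $\mathcal S_1(T)$, with hidden variable $t$. It changes the state by $\epsilon t^2v$, so it has the same output as $f$.

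*Invariant zeros.* Let $f=B\theta(t)$ be regular and analytic, with $\theta$ rough. Suppose that $(s-A)v=B\xi$ and $Cv=0$ with $v\ne0$. We may assume $\operatorname{Re}v\ne0$. Solve
$$\dot\chi=s\chi+\hat\theta_1,\qquad \chi(0)=0,\qquad \hat\theta=\theta+\operatorname{Re}(\xi\chi).$$
The source $\hat f=B\hat\theta+\hat\theta_1\operatorname{Re}v$ lies in $\mathcal S_k(T)$. It changes the state by $\operatorname{Re}(v\chi)$, so it has the same output. Since $\operatorname{Re}v\notin\operatorname{span}B$, the equality $\hat f=f$ would force $\hat\theta_1=0$, then $\chi=0$, and then $\theta_1=0$, contrary to roughness. For these finite expansions, Assumption 2 is thus both necessary and sufficient.

We now remove analyticity and Assumption 2. The following assumptions take their place.

**Assumption 3 (stability and observability).** In the supremum norm, bounded sets of initial states and sources give solutions that are uniformly bounded for all $t\ge0$. For $f=0$, solutions converge to $x_*$ uniformly over bounded sets of initial states. No eigenfunction of $A$ vanishes at all the sensors.

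**Assumption 4 (curvature).** For every $e\in\mathbb R^p\setminus\{0\}$, the function $\eta\mapsto\operatorname{dist}(e,\operatorname{range}D\gamma(\eta))$ has no zero of infinite order in $\Theta$.

**Assumption 5 (excitation).** For every $\ell>0$, every continuous path $[0,\ell]\to\Theta$ is a uniform limit of shifts $\theta(t_n+\cdot)$ with $t_n\ge0$.

**Remark 4.** By comparison, the stability conditions hold if $\sup F_x$ plus the largest eigenvalue of $\mathcal A$ is negative. Assumption 4 holds with $p=k+1$ if $\gamma$ parametrizes a hypersurface with nonzero Gauss curvature. A nondegenerate stable Ornstein–Uhlenbeck process satisfies Assumption 5 almost surely, by ergodicity and full support. So does its image under a diffeomorphism onto $\Theta$.

**Theorem 3 (smooth shapes).** Let $f$ and $\hat f$ be sources of the form (3) on $[0,\infty)$, with $k$ and $\hat k\le k$ hidden variables. Suppose that $\beta$ and $\hat\beta$ are bounded, and that $\gamma$ and $\hat\gamma$ are smooth embeddings. Let the plant and $f$ satisfy Assumptions 1 and 3–5. If the outputs agree for all $t\ge0$, then $\hat f=f$.

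**Proof.** Lemma 2 and Assumption 4 give $\dot a=0$. Since $a(0)=0$,
$$\hat\gamma(\hat\theta(t))=\gamma(\theta(t))\qquad(t\ge0).$$
The map $\hat\gamma$ is a homeomorphism onto its image. Hence, for any times $s_n$ and $\tau$,
$$\theta(s_n)\to\theta(\tau)\quad\Longrightarrow\quad f(\cdot,s_n)\to f(\cdot,\tau)\ \text{ and }\ \hat f(\cdot,s_n)\to\hat f(\cdot,\tau),\tag{14}$$
with uniform convergence in $z$.

Fix $\tau\ge0$ and $\epsilon>0$. Put $b=f(\cdot,\tau)$ and $\hat b=\hat f(\cdot,\tau)$. Let $c(s)=\theta(\tau)$ on $[0,\epsilon]$, and $c(s)=0$ elsewhere. Since $\Theta$ is connected, there is a continuous path on $[-n,n]$ that equals $c$ outside the $1/n$-neighborhoods of its two jumps. Assumption 5 therefore provides times $t_n\ge n$ such that
$$\theta(t_n+s)\to c(s)\qquad(s\in\mathbb R\setminus\{0,\epsilon\}).$$
Apply (14) at the times $\tau$ and $0$. By dominated convergence,
$$f(\cdot,t_n+\cdot)\to b\,\mathbf 1_{[0,\epsilon]},\qquad \hat f(\cdot,t_n+\cdot)\to\hat b\,\mathbf 1_{[0,\epsilon]}\quad\text{in }L^1_{\rm loc}(\mathbb R;C(\bar\Omega)).$$

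For fixed $\ell$, compare $x$ on $[t_n-\ell,t_n]$ with the unforced solution that has the same value at $t_n-\ell$. Their difference tends to zero by Gronwall's inequality. Letting $\ell\to\infty$ and using Assumption 3 gives $x(\cdot,t_n)\to x_*$. Likewise, $\hat x(\cdot,t_n)\to x_*$.

It follows that the solutions $x^\epsilon$ and $\hat x^\epsilon$, which start from $x_*$ with sources $b\,\mathbf 1_{[0,\epsilon]}$ and $\hat b\,\mathbf 1_{[0,\epsilon]}$, have the same output. On bounded time intervals, $x^\epsilon-x_*=O(\epsilon)$ in the supremum norm. For fixed $s>0$ and $\epsilon<s$, Duhamel's formula gives
$$x^\epsilon(\cdot,s)-x_*=\int_0^\epsilon e^{(s-r)A}b\,dr+O(\epsilon^2),$$
and similarly for $\hat x^\epsilon$. Divide by $\epsilon$ and let $\epsilon\to0$. We obtain $Ce^{sA}(\hat b-b)=0$ for all $s>0$.

By uniqueness of Dirichlet series, every spectral projection of $\hat b-b$ vanishes at the sensors. Assumption 3 gives $\hat b=b$. Since $\tau$ was arbitrary, $\hat f=f$. ∎

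## V. Illustrative Example

Consider the temperature deviation of a thin rod:
$$\partial_tx=\partial_z^2x-2x+N(x)+f,\qquad x(0,t)=x(\pi,t)=0,\qquad x(z,0)=0,$$
where $N$ is smooth and $N(0)=N'(0)=0$. For $N=0$ this is the rod of [1]. The eigenvalues of $A$ are $-n^2-2$, with eigenfunctions proportional to $\sin nz$.

Let $\theta=\tanh Z$, where $Z$ is a standard Brownian motion, and let
$$\beta(z,\eta)=\sum_{n\ge1}\eta^n\sin nz=\frac{\eta\sin z}{1-2\eta\cos z+\eta^2},\qquad |\eta|<1.$$
As $\eta$ increases from $0$ toward $1$, this hot spot grows and moves toward $z=0$. On every time interval its snapshots span an infinite-dimensional space. The ideal RMSE of every finite basis is therefore positive.

The source is analytic, since $\partial_\eta^n\beta(z,0)=n!\sin nz$. It is regular at all times, since
$$\partial_\eta\beta=\frac{(1-\eta^2)\sin z}{(1-2\eta\cos z+\eta^2)^2}>0 .$$
Here $B=\sin z$. Every $v$ with $(s-A)v\in\operatorname{span}B$ is a combination of $\sin z$ and at most one other mode. For two sensors, Assumption 2 is thus equivalent to
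$$\frac{\sin nz_1}{\sin z_1}\ne\frac{\sin nz_2}{\sin z_2}\qquad\text{for all }n\ge2.\tag{15}$$

Take $z_1=1$ and $z_2=\pi/2$. The left side of (15) is a nonconstant integer polynomial in the transcendental number $\cos1$. The right side is $0$ or $\pm1$. Hence (15) holds. Almost surely, these two sensors determine $f$ within $\mathcal S_1(T)$ on every interval $[0,T]$ on which the solution exists.

The placement $z_1=\pi/4$, $z_2=3\pi/4$ used in [1] is exceptional. It violates (15), and for $N=0$ the term $\eta\sin4z$ can be added to $\beta$ without changing the output.

## VI. Conclusion

Exact source identification in a semilinear parabolic DPS does not require a known spatial basis. Let the plant start at an equilibrium with simple linearized spectrum, and let a regular analytic source with $k$ rough hidden variables start from zero. Then $k+1$ point sensors are necessary for uniqueness on short records, and almost every placement of $k+1$ sensors is sufficient. Smooth shapes are identified from an infinite record under the conditions of Theorem 3.

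These results establish uniqueness and, in the analytic case, convergence of the inverse S-T model on compact prior sets. They give no convergence rate and do not cover step faults. Stability estimates and a recursive implementation remain open.

## Appendix: Interior Regularity

**Lemma 5.** Let $u$ be a bounded solution of $\partial_tu=\mathcal Au+\Phi(z,t,u)$ on $\Omega\times[0,T]$, with the boundary condition of (1) and a smooth initial value. Suppose that $\Phi$ and all its derivatives in $(z,u)$ are continuous on $\Omega\times[0,T]\times\mathbb R$. Then $\partial_z^\alpha u$ and $\partial_t\partial_z^\alpha u$ are continuous on $\Omega\times[0,T]$ for every $\alpha$.

Suppose in addition that $u(\cdot,0)=0$ and $\Phi=Vu+g$, with $V$ bounded. Then for every $\alpha$ there are $K$ and $n$, independent of $g$ and $t$, such that
$$|\partial_z^\alpha u(z_j,t)|\le K\sup_{s\le t}\|g(\cdot,s)\|_{C^n(\bar\Omega)}.$$

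**Proof.** Subtract the initial value. For $U'\Subset U\Subset\Omega$ and $1<q<\infty$, the interior estimate [21, Ch. IV] for functions with zero initial value is
$$\|u\|_{W^{2,1}_q(U'\times(0,t))}\le K\Big(\|(\partial_t-\mathcal A)u\|_{L^q(U\times(0,t))}+\|u\|_{L^q(U\times(0,t))}\Big).$$
The constant is independent of $t\le T$, because $u$ can be extended by zero to negative times.

Apply this estimate to spatial difference quotients on nested subdomains. By induction, every $\partial_z^\alpha u$ belongs to $W^{2,1}_q$, locally in space, for every $q$. For large $q$, Sobolev embedding makes these derivatives continuous. The differentiated equation then shows that their time derivatives are continuous.

In the linear case all these bounds are linear in $u$ and $g$. Gronwall's inequality gives $\|u(\cdot,t)\|_\infty\le K\sup_{s\le t}\|g(\cdot,s)\|_\infty$, and the stated estimate follows. ∎
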